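\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal{H}}

\title{A Short Proof of Two-sided Moment Matching\\ for Stable Linear Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the two-sided moment matching theorem of Niu, Scarciotti and Astolfi. The theorem concerns a uniformly exponentially stable linear hybrid system, together with a signal generator and a filter whose free motions are uniformly bounded in both time directions. If the product of the bounded solutions of two hybrid Sylvester equations is invertible, then each of two explicit models, when exponentially stable, matches the moments of the system in both the direct and the swapped interconnection. We write the two equations as identities between operators and obtain the theorem by bracketing one product in two ways. A single classical estimate supplies all the analysis, and the jump matrices of the system and of the model may be singular. For one of the two models, the passage from equal moments to asymptotically equal filter responses uses boundedness of the input matrix. An example shows that this condition, which is tacit in the original proof, cannot be omitted.
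\end{abstract}

\section{Introduction}

A \emph{linear hybrid system} follows a linear differential equation between prescribed instants, at which its state is reset by a linear map, see~\cite{GST}. When the state is large, one looks for a system of the same kind and of lower order that reproduces selected responses.

For continuous-time systems, moment matching is a standard way to do this~\cite{Ant,Ast}. Moments describe the steady state in two experiments. In the \emph{direct} interconnection a signal generator feeds the system, and in the \emph{swapped} interconnection the system feeds a filter. Models that match both sets of moments were given in~\cite{Ion}, see also~\cite{MS}. In the hybrid setting, the direct interconnection was treated in~\cite{GS} for generators with periodic jumps and in~\cite{SA} for state-dependent jumps. Niu, Scarciotti and Astolfi~\cite{NSA} added the swapped interconnection and proved the two-sided theorem~\cite[Theorem~5.2]{NSA}.

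Their proof, the only one known to us, has three stages. First, the solutions $\Pi$ and $\Upsilon$ of two hybrid Sylvester equations are built separately as series of ordered matrix products. Uniqueness of $\Upsilon$ comes from a divergence argument that inverts the jump matrix of the system. Next, a steady-state theorem and a one-sided matching theorem are proved for each interconnection. Finally, flow and jump equations for $\Upsilon\Pi$ are derived and compared with the Sylvester equations of each model.

This paper proves the theorem by a shorter route. Let $D$ differentiate along flows and shift across jumps, and let the superscript $\sigma$ shift across jumps only. The four flow and jump equations for $\Pi$ and $\Upsilon$ are then the two operator identities
\[
(D-A)\Pi=\Pi^\sigma(D-S)+BL,\qquad \Upsilon^\sigma(D-A)=(D-Q)\Upsilon+RC.
\]
They evaluate the product $\Upsilon^\sigma(D-A)\Pi$ in two ways, and the equality of the two results is the matching condition for both models. Moreover, the equation for $\Pi$ is itself a stable hybrid system, and so is the equation for $\Upsilon$ in reversed time. Hence one elementary lemma gives existence, uniqueness and convergence. The explicit series, the divergence argument, the separate one-sided theorems and the differentiation of $\Upsilon\Pi$ are not needed. Neither are the invertibility hypotheses of~\cite{NSA} on the jump matrices of the system and the models. No result of~\cite{NSA} is used.

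The moments are shown to match with no hypothesis beyond those of~\cite{NSA}. The theorem in~\cite{NSA} also asserts that the filter reaches the same steady state with the model as with the system. For the first model we prove this convergence when its input matrix is bounded, a condition not stated in~\cite{NSA}. Section~\ref{sec:ex} shows that the assertion is false if the condition is dropped.

The Sylvester equations, the moments, the two models and the auxiliary signal $d$ below are taken from~\cite{NSA}, where the role of $\Upsilon\Pi$ and the forward and backward attractivity of $\Pi$ and $\Upsilon$ also appear. For time-invariant systems, the link between Sylvester equations and projection is studied in~\cite{GVV}, and the duality of the two interconnections in~\cite{SAS}. Our double evaluation is the hybrid counterpart of the two classical expressions for the shifted Loewner matrix~\cite{MA}, which has a time-varying version in~\cite{SiA}. The superscript $\sigma$ is borrowed from the calculus on time scales~\cite{Hil}. The lemma on bounded solutions goes back to Perron~\cite{Per}, and his method has recently been applied to nonlinear moments in~\cite{Par}. Our contribution is the proof obtained by combining these ideas, together with the example.

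Section~\ref{sec:pre} contains the basic lemma and states the problem. Sections~\ref{sec:dir} and~\ref{sec:swa} introduce the two moments, and Section~\ref{sec:two} proves the theorem. Sections~\ref{sec:per} and~\ref{sec:ex}, on periodic jumps and on the example, are not needed for the proof. Section~\ref{sec:con} concludes.

\medskip\noindent\textbf{Notation.}
Let $(t_j)_{j\in\mathbb Z}$ be strictly increasing, with $t_j\to\pm\infty$ as $j\to\pm\infty$. The hybrid time domain is $\HH=\bigcup_j[t_j,t_{j+1}]\times\{j\}$. Its points $a=(t,j)$ are ordered by the real number $|a|:=t+j$, and $z\to0$ means that $z(a)\to0$ as $|a|\to+\infty$. Initial conditions are given at $(t_0,0)$. The flow set is $\HH$ and the jump set is $\{(t_{j+1},j):j\in\mathbb Z\}$. On the latter we write $z^+(t,j)=z(t,j+1)$. An \emph{arc} is a vector- or matrix-valued function on $\HH$ that is absolutely continuous on each flow interval. On each flow interval, coefficients are continuous, inputs are measurable and bounded, and differential equations hold almost everywhere.

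\section{Preliminaries and Problem Formulation}\label{sec:pre}

In this section we merge flows and jumps into one equation, prove the only estimate needed for the theorem, and state the problem.

\subsection{Flows and Jumps in One Equation}

A \emph{pair} $M=(M_c,M_d)$ consists of a function $M_c$ on the flow set and a function $M_d$ on the jump set. Pairs are added and multiplied componentwise, and a function on $\HH$ is identified with the pair of its restrictions. For an arc $z$ define the pairs
\[
Dz=(\dot z,\,z^+),\qquad z^\sigma=(z,\,z^+).
\]
For arcs $M$ and $z$ we have $(Mz)^\sigma=M^\sigma z^\sigma$ and the product rule
\begin{equation}\label{eq:prod}
D(Mz)=M^\sigma Dz+(\dot M,0)\,z .
\end{equation}
The hybrid system $\dot\xi=F_c\xi+G_cu_c$, $\xi^+=F_d\xi+G_du_d$, $\psi=H\xi$ now reads
\begin{equation}\label{eq:sys}
D\xi=F\xi+Gu,\qquad \psi=H\xi .
\end{equation}
We denote it by $(F,G,H)$. Its coefficients may depend on time and need not be bounded.

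\subsection{The Steady-state Response}

Let $X_F(b,a)$, for $a\le b$, be the transition matrix of $Dz=Fz$ from $a$ to $b$. If $F_d$ is invertible, put $X_F(a,b)=X_F(b,a)^{-1}$. We call $F$, or system~\eqref{eq:sys}, \emph{exponentially stable} if there are $K,\lambda>0$ such that $\|X_F(b,a)\|\le Ke^{-\lambda(|b|-|a|)}$ for all $a\le b$.

\begin{lemma}\label{lem:basic}
Consider $Dz=Fz+f$ with $F$ exponentially stable. If $f$ is bounded on $\HH$, then exactly one solution is bounded on $\HH$. If $f\to0$, then every solution satisfies $z\to0$.
\end{lemma}

\begin{proof}
Let $\int_a^b$ denote the integral over the flows plus the sum over the jumps between $a$ and $b$. Let $s^\sigma$ be $s$ during a flow, and the point just after $s$ at a jump. By variation of constants, $z$ is a solution if and only if
\begin{equation}\label{eq:voc}
z(b)=X_F(b,a)z(a)+\int_a^bX_F(b,s^\sigma)f(s)\,ds\qquad\text{for all }a\le b.
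\end{equation}
Since $|s|$ grows at unit speed during flows and by one at each jump,
\[
\int_{-\infty}^b\|X_F(b,s^\sigma)\|\,ds\le\kappa:=\frac K\lambda+\frac K{1-e^{-\lambda}} .
\]
Let $f$ be bounded. If $z$ is a bounded solution, then letting $|a|\to-\infty$ in~\eqref{eq:voc} gives $z(b)=\int_{-\infty}^bX_F(b,s^\sigma)f(s)\,ds$. Conversely, this integral is bounded by $\kappa\sup\|f\|$, and splitting it at $a$ gives~\eqref{eq:voc}. For the last claim, \eqref{eq:voc} gives $\limsup_{|b|\to+\infty}\|z(b)\|\le\kappa\sup_{s\ge a}\|f(s)\|$ for every large $a$.
\end{proof}

As usual~\cite{IB}, a solution of an exponentially stable system that is bounded on all of $\HH$ is called the \emph{steady-state response}, and the corresponding output is the steady-state output. By the lemma with $f=0$, such a solution is unique and attracts all the others.

\subsection{Problem Formulation}

The system to be reduced is $\Sigma=(A,B,C)$, with state $x\in\mathbb R^n$, input $u$ and output $y$. The signal generator and the filter are
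\[
D\omega=S\omega,\qquad D\varpi=Q\varpi+R\eta,
\]
with $\omega,\varpi\in\mathbb R^\nu$. The direct interconnection is given by $u=L\omega$, and the swapped interconnection by taking $\eta$ to be the output of the system. Here $C$ is a constant matrix and $A,B,S,L,Q,R$ are pairs of constant matrices. There may be any number of inputs and outputs. Our $S_c$ and $S_d$ are called $S$ and $J$ in~\cite{NSA}.

\begin{assumption}\label{as:main}
The system $\Sigma$ is exponentially stable. The matrices $S_d$ and $Q_d$ are invertible, and the free motions of the generator and of the filter are bounded in both time directions, that is, $X_S$ and $X_Q$ are bounded on $\HH\times\HH$.
\end{assumption}

Stability and boundedness are thus uniform in the initial time. This is how they are used in~\cite{NSA} to obtain bounded solutions $\Pi$ and $\Upsilon$, see also Remark~\ref{rem:unif}. That paper further assumes observability of the generator, reachability of the filter, and positive lower and upper bounds on $t_{j+1}-t_j$. We do not need these. Under such bounds, exponential decay in $t$ and in $t+j$ are equivalent.

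\begin{problem}[Two-sided Model Reduction]\label{pr}
Find an exponentially stable system $\Sigma'=(F,G,H)$ of order $\nu<n$ with the following properties.
\begin{itemize}
\item[(a)] In the direct interconnection, the steady-state outputs $y_{ss}$ of $\Sigma$ and $\psi_{ss}$ of $\Sigma'$ are equal on $\HH$.
\item[(b)] In the swapped interconnection, with zero initial conditions and any exponentially decaying $u$, the filter states $\varpi$ and $\varpi'$ produced by $\Sigma$ and $\Sigma'$ satisfy $\varpi-\varpi'\to0$.
\end{itemize}
\end{problem}

\section{The Moment for the Direct Interconnection}\label{sec:dir}

In this section and the next, Assumption~\ref{as:main} holds and $(F,G,H)$ is any exponentially stable system. The results therefore apply both to $\Sigma$ and to its models.

The Sylvester equation of the direct interconnection, for an arc $P$, is
\begin{equation}\label{eq:P}
\dot P=F_cP-PS_c+G_cL_c,\qquad P^+S_d=F_dP+G_dL_d .
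\end{equation}
We regard arcs and pairs also as multiplication operators, so that $(D-F)P$ denotes the operator $z\mapsto D(Pz)-FPz$. By~\eqref{eq:prod}, the operator $(D-F)P-P^\sigma(D-S)$ is multiplication by $(\dot P,0)-FP+P^\sigma S$. Hence~\eqref{eq:P} is equivalent to
\begin{equation}\label{eq:Pop}
(D-F)P=P^\sigma(D-S)+GL .
\end{equation}

\begin{lemma}\label{lem:P}
Equation~\eqref{eq:P} has at most one bounded solution. It has one if $G$ is bounded.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:P} is a linear hybrid system with state $P$ and forcing $(G_cL_c,\,G_dL_dS_d^{-1})$. Its transition map from $a$ to $b\ge a$ is $E\mapsto X_F(b,a)\,E\,X_S(a,b)$, so it is exponentially stable. Apply Lemma~\ref{lem:basic} to this system for existence, and to the difference of two solutions, with $f=0$, for uniqueness.
\end{proof}

\begin{theorem}\label{th:P}
If $P$ is a bounded solution of~\eqref{eq:P}, then the steady-state output in the direct interconnection is $HP\omega$.
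\end{theorem}

\begin{proof}
Applying~\eqref{eq:Pop} to $\omega$ gives $(D-F)(P\omega)=GL\omega$, and $P\omega$ is bounded.
\end{proof}

\begin{definition}[{\cite{NSA}}]
If~\eqref{eq:P} has a bounded solution $P$, the \emph{moment of $(F,G,H)$ at $(S,L)$} is $HP$.
\end{definition}

\section{The Moment for the Swapped Interconnection}\label{sec:swa}

The Sylvester equation of the swapped interconnection, for an arc $Y$, is
\begin{equation}\label{eq:Y}
\dot Y=Q_cY-YF_c-R_cH,\qquad Y^+F_d=Q_dY-R_dH .
\end{equation}
By~\eqref{eq:prod}, the operator $Y^\sigma(D-F)-(D-Q)Y$ is multiplication by $QY-Y^\sigma F-(\dot Y,0)$. Hence~\eqref{eq:Y} is equivalent to
\begin{equation}\label{eq:Yop}
Y^\sigma(D-F)=(D-Q)Y+RH .
\end{equation}

\begin{lemma}\label{lem:Y}
Equation~\eqref{eq:Y} has at most one bounded solution. It has one if $H$ is bounded.
\end{lemma}

\begin{proof}
Write the jump equation as $Y=Q_d^{-1}Y^+F_d+Q_d^{-1}R_dH$. In the reversed time $(-t,-j)$, equation~\eqref{eq:Y} is then a linear hybrid system with state $Y$ and forcing $(R_cH,\,Q_d^{-1}R_dH)$. Its transition map from $b$ back to $a\le b$ is $E\mapsto X_Q(a,b)\,E\,X_F(b,a)$, so it is exponentially stable. Apply Lemma~\ref{lem:basic} as before.
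\end{proof}

\begin{theorem}\label{th:Y}
Let $Y$ be a bounded solution of~\eqref{eq:Y}. In the swapped interconnection with zero initial conditions, $\varpi+Y\xi$ is the solution $d$ of
\begin{equation}\label{eq:d}
Dd=Qd+Y^\sigma Gu,\qquad d(t_0,0)=0 .
\end{equation}
If $G$ is bounded and $u\to0$, then $\varpi-d\to0$.
\end{theorem}

\begin{proof}
Applying~\eqref{eq:Yop} to $\xi$ gives $Y^\sigma Gu=(D-Q)(Y\xi)+R\psi=(D-Q)(Y\xi+\varpi)$. If $Gu\to0$, then $\xi\to0$ by Lemma~\ref{lem:basic}, and so $Y\xi\to0$.
\end{proof}

\begin{definition}[{\cite{NSA}}]
If~\eqref{eq:Y} has a bounded solution $Y$, the \emph{moment of $(F,G,H)$ at $(Q,R)$} is $Y^\sigma G=(YG_c,\,Y^+G_d)$.
\end{definition}

\section{Two-sided Moment Matching}\label{sec:two}

Since $B$ and $C$ are constant, Lemmas~\ref{lem:P} and~\ref{lem:Y} give unique bounded solutions $P=\Pi$ and $Y=\Upsilon$ for $\Sigma$. The moments of $\Sigma$ are $C\Pi$ and $\Upsilon^\sigma B$.

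\begin{assumption}\label{as:inv}
The matrix $\Phi:=\Upsilon\Pi$ is invertible at every point of $\HH$.
\end{assumption}

\begin{theorem}[{cf.~\cite[Theorem~5.2]{NSA}}]\label{th:main}
Suppose Assumptions~\ref{as:main} and~\ref{as:inv} hold. Let $\Sigma'=(F,G,H)$ be either of the systems
\begin{itemize}
\item[(i)] $F=S-GL$, \quad $G=(\Phi^\sigma)^{-1}\Upsilon^\sigma B$, \quad $H=C\Pi$;
\item[(ii)] $F=Q-RH$, \quad $G=\Upsilon^\sigma B$, \quad $H=C\Pi\Phi^{-1}$;
\end{itemize}
and suppose that $\Sigma'$ is exponentially stable. Then $\Sigma'$ has the same moments as $\Sigma$ at both $(S,L)$ and $(Q,R)$. Consequently, the two systems have the same steady-state output in the direct interconnection and the same signal $d$ in the swapped interconnection. If $\nu<n$, then $\Sigma'$ solves Problem~\ref{pr}, provided in case~(i) that $G$ is bounded.
\end{theorem}

\begin{proof}
Evaluate $\Upsilon^\sigma(D-A)\Pi$ once by~\eqref{eq:Pop} and once by~\eqref{eq:Yop}, both written for $\Sigma$:
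\begin{equation}\label{eq:key}
\Phi^\sigma(D-S)+\Upsilon^\sigma BL\;=\;\Upsilon^\sigma(D-A)\Pi\;=\;(D-Q)\Phi+RC\Pi .
\end{equation}
Now consider~\eqref{eq:Pop} and~\eqref{eq:Yop} for $\Sigma'$.

In case~(i), $P=I$ solves~\eqref{eq:Pop} because $F=S-GL$. The left side of~\eqref{eq:key} is $\Phi^\sigma(D-F)$, so $Y=\Phi$ solves~\eqref{eq:Yop}.

In case~(ii), $Y=I$ solves~\eqref{eq:Yop} because $F=Q-RH$. The right side of~\eqref{eq:key} is $(D-F)\Phi$, so $P=\Phi$ solves~\eqref{eq:Pop}.

The arcs $I$ and $\Phi$ are bounded, so by Lemmas~\ref{lem:P} and~\ref{lem:Y} these are the solutions that define the moments of $\Sigma'$. In both cases $HP=C\Pi$ and $Y^\sigma G=\Upsilon^\sigma B$, as claimed.

Theorem~\ref{th:P} now gives $\psi_{ss}=C\Pi\omega=y_{ss}$, and equation~\eqref{eq:d} is the same for $\Sigma$ and $\Sigma'$. If $G$ is bounded, as it always is in case~(ii), then for $u\to0$ Theorem~\ref{th:Y} gives $\varpi-d\to0$ and $\varpi'-d\to0$.
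\end{proof}

\begin{remark}
The solutions $P=I$ in case~(i) and $Y=I$ in case~(ii) do not depend on the choice of $G$ and $H$, respectively. This observation yields the one-sided families of~\cite{NSA}. Identity~\eqref{eq:key} also shows that the change of state $\xi\mapsto\Phi\xi$ carries model~(i) to model~(ii), as is known for time-invariant systems~\cite{Ion,MS}.
\end{remark}

\section{The Case of Periodic Jumps}\label{sec:per}

When the jumps are equally spaced, the boundedness condition in Theorem~\ref{th:main} is automatic.

\begin{corollary}
Suppose Assumptions~\ref{as:main} and~\ref{as:inv} hold and $t_{j+1}-t_j=T$ for all $j$. Then $\Pi$ and $\Upsilon$ are invariant under the shift $(t,j)\mapsto(t+T,j+1)$, and both models of Theorem~\ref{th:main} have bounded coefficients.
\end{corollary}

\begin{proof}
For $\Sigma$, the shift maps bounded solutions of~\eqref{eq:P} and~\eqref{eq:Y} to bounded solutions, so by uniqueness it fixes $\Pi$ and $\Upsilon$. Thus $\Phi^{-1}$ takes all its values on one compact flow interval, on which it is continuous.
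\end{proof}

\section{An Example}\label{sec:ex}

In this section we construct a system that satisfies every hypothesis of~\cite[Theorem~5.2(i)]{NSA}, but for which model~(i) fails property~(b) of Problem~\ref{pr}. The jump times are chosen so that $\Phi$ repeatedly decays and then recovers in one step.

Take $n=2$ and $\nu=1$, with two inputs and two outputs. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, let $N=e_1e_2^\top$, and set
\[
A_c=N,\quad A_d=\tfrac13(I-N),\quad B_c=0,\quad B_d=\tfrac23I,\quad C=\tfrac23\begin{bmatrix}1&-1\\0&0\end{bmatrix},
\]
\[
S_c=Q_c=0,\quad S_d=Q_d=1,\quad L_c=L_d=e_2,\quad R_c=e_2^\top,\quad R_d=e_1^\top .
\]
The generator is observable and the filter is reachable, both in flow and in jump, and their free motions are constant. The matrix $A_d$ is invertible.

Let $\phi_j=\frac12$ for $j\le0$, and let $\phi_j=2^{r-j-1}$ for $r\le j<2r$, where $r=1,2,4,8,\dots$ Then $0<\phi_j\le\frac12$ and $\phi_{j-1}\le2\phi_j$. Put
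\[
q_j=\tfrac18(9\phi_j-3\phi_{j-1}),\qquad p_j=\phi_j-q_j,\qquad \varepsilon_j=q_j-\tfrac13q_{j+1},
\]
and define the jump times by $t_0=0$ and $t_{j+1}-t_j=1+\varepsilon_j$. Since $|q_j|\le\frac9{16}$, the spacings lie in $[\frac14,\frac74]$. The transition matrix of $\Sigma$ from $(t_j,j)$ to $(t_{j+k},j+k)$ is $3^{-k}\bigl(I+(\varepsilon_j+\dots+\varepsilon_{j+k-1})N\bigr)$, so $\Sigma$ is exponentially stable.

The bounded solutions of the Sylvester equations are
\[
\Pi(t,j)=e^{N(t-t_j)}\begin{bmatrix}p_j\\1\end{bmatrix},\qquad
\Upsilon(t,j)=\begin{bmatrix}1&q_j\end{bmatrix}e^{-N(t-t_j)} .
\]
Indeed, the flow equations hold because $B_c=0$ and $R_cC=0$. The jump equations reduce to $p_{j+1}=\frac13(p_j+\varepsilon_j)$ and $\frac13q_{j+1}=q_j-\varepsilon_j$, which follow from the definitions. Hence $\Phi(t,j)=\phi_j$, and Assumption~\ref{as:inv} holds.

Model~(i) has $F_c=0$ and $G_c=0$. At the jump from interval $j-1$ to interval $j$,
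\[
G_d=\frac2{3\phi_j}\begin{bmatrix}1&q_j\end{bmatrix},\qquad
F_d=1-\frac{2q_j}{3\phi_j}=\frac14\Bigl(1+\frac{\phi_{j-1}}{\phi_j}\Bigr)\in\Bigl[\frac14,\frac34\Bigr].
\]
So the model is exponentially stable and its jump matrix is invertible.

Apply the exponentially decaying input $u(t,j)=(3/4)^{j+1}e_1$. The state of the model has a constant value $\xi_j$ on interval $j$, with $\xi_0=0$ and
\[
\xi_j=F_d\,\xi_{j-1}+\frac2{3\phi_j}\Bigl(\frac34\Bigr)^j\ge0\qquad(j\ge1).
\]
For $r$ a power of two, $\phi_{2r-1}=2^{-r}$ and $\phi_{2r}=\frac12$. Therefore
\[
\phi_{2r}\xi_{2r}\ge\frac18\,\xi_{2r-1}\ge\frac18\cdot\frac23\cdot2^r\Bigl(\frac34\Bigr)^{2r-1}=\frac19\Bigl(\frac98\Bigr)^r .
\]
By Theorem~\ref{th:Y} and the proof of Theorem~\ref{th:main}, $\varpi-\varpi'=\Phi\xi-\Upsilon x$, and $x\to0$ by Lemma~\ref{lem:basic}. Thus $\varpi-\varpi'$ is unbounded, although both moments match. The step in~\cite{NSA} that does not cover this case is the use, for a time-varying model, of the swapped steady-state theorem proved there for constant matrices.

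\begin{remark}\label{rem:unif}
Boundedness of each separate trajectory of the generator cannot replace the uniform bound in Assumption~\ref{as:main}, because $\Pi$ may then fail to exist. Take the scalar data $S=(-1,e)$, $A=(-\frac12,1)$ and $B=L=(1,1)$, with spacings $1$ for $j<0$ and $3$ for $j\ge0$. The trajectory with $\omega(t_0,0)=1$ is positive and bounded, and $\omega(t_j,j)=e^{-2j}$ for $j\ge0$. A bounded $\Pi$ would give a bounded response $x=\Pi\omega$, which is positive by the integral formula in the proof of Lemma~\ref{lem:basic}. Then $x(t_j,j)\ge e^{-3j/2}x(t_0,0)$ for $j\ge0$, so $\Pi=x/\omega$ is unbounded, a contradiction.
\end{remark}

\section{Conclusion}\label{sec:con}

We have derived the two-sided moment matching theorem for exponentially stable linear hybrid systems from one estimate, Lemma~\ref{lem:basic}, and one identity, \eqref{eq:key}. The argument treats flows and jumps together and allows singular jump matrices in the system and in the models. It also separates the equality of the moments, which holds for both stable models, from the convergence of the filter responses, which can fail for the first model when its input matrix is unbounded.

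\end{document}
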